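\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Er}{\operatorname{Er}}
\newcommand{\Gdim}{\operatorname{Gdim}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\bj}{\mathbf j}

\title{\bf Domain Generalization with the Optimal Number of Training Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

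\begin{document}
\maketitle

\begin{abstract}
\noindent
Classifiers are often trained on a few domains and deployed on many others. A natural requirement is that the error stay below a threshold on most unseen domains. Dwork, Hu and Shao showed that the number $n$ of training domains needed for this is governed by the domain shattering dimension $d$. However, their upper and lower bounds differ by a factor of $\log^2 n$, and they assume that some hypothesis succeeds on every domain. We close the gap and remove the assumption. If the best hypothesis misses a stricter benchmark threshold on at most a fraction $L$ of the domains, then the minimax excess failure probability at confidence $1-\delta$ is, up to universal constants,
\[
\sqrt{\frac{L\,(d\log(e/L)+\log(1/\delta))}{n}}+\frac{d\log(en/d)+\log(1/\delta)}{n}.
\]
Minimizing the number of failed training domains attains this rate. The lower bound holds for every learner, so, in contrast to ordinary PAC learning, improper rules cannot remove the logarithms. The upper bound rests on a one-sided deviation inequality for partial concept classes that has the same order as the sharp inequality for ordinary VC classes. It also gives guarantees for quantile risk minimization and for large-margin classification.
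\end{abstract}

\section{Introduction}

Learning theory usually assumes that training and test data share one distribution. In domain generalization, the learner receives data from several randomly drawn distributions, called domains, and is evaluated on a new one. The first analyses of this problem measured the error averaged over domains \cite{BLS,MBS}. An average can hide domains on which a classifier is useless. A diagnostic model, for example, may be accurate on average and still fail at one hospital in four.

One can instead control the tail of the error across domains. Eastwood et al.\ \cite{QRM} proposed minimizing a quantile of this error. Dwork, Hu and Shao \cite{DHS} studied the probability that it exceeds a threshold $\tau$, assuming that some hypothesis meets a stricter threshold $s<\tau$ on all domains. They introduced the domain shattering dimension $d$ and proved that a min-max empirical risk minimizer trained on $n$ domains fails on a fraction $O((d\log^2n+\log(1/\delta))/n)$ of new domains. Their lower bound is of order $(d+\log(1/\delta))/n$.

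This leaves two questions. What is the correct rate, and what happens when no hypothesis succeeds everywhere? The usual tools answer neither. The two thresholds turn each hypothesis into a \emph{partial} concept, which is undefined on domains where the error lies between them. The factor $\log^2n$ comes from extending these partial concepts to total ones and counting the extensions, and that count is nearly tight \cite{AHHM}. Moreover, PAC learning removes its last logarithm by majority voting, and a majority vote can double the error within a domain.

This paper answers both questions. We show that partial concept classes satisfy a one-sided version of the sharp relative deviation inequality for VC classes. The proof does not count extensions. It reveals a random part of a labeling that the class fits unusually well, bounds the information that this part carries about the rest, and chains over the fraction revealed. We then construct domains on which no classifier can do noticeably better than a member of the hypothesis class.

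As a result, the optimal number of training domains for accuracy $\varepsilon$ is
\[
\Theta\Big(\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big)
\qquad\text{and}\qquad
\Theta\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}\Big)
\]
in the realizable and agnostic cases, respectively. We also determine all the rates in between.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A sharp inequality for partial concepts.} We prove a one-sided relative deviation bound of optimal order (Proposition~\ref{prop:dev}).
\item \textbf{An upper bound at every noise level.} We analyze the rule that minimizes the number of failed training domains, without assuming realizability (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound for all learners.} The bound covers improper learners and classifiers that randomize at test time (Theorem~\ref{thm:lower}).
\item \textbf{Consequences for quantiles and margins.} We obtain a guarantee for empirical quantile minimization and remove the squared logarithm from the classical fat-shattering margin bound (Corollaries~\ref{cor:quantile} and~\ref{cor:margin}).
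\end{itemize}

\section{Related Work}

\subsection{Domain Generalization}
The closest work is \cite{DHS}. We take from it the model, the dimension, and the reduction to a one-sided bound for partial concepts. Its lower bound pairs each shattered domain with an overlapping domain that has flipped labels, and our construction uses longer chains of such conflicts. Quantile risk minimization is due to \cite{QRM}. Adversarially chosen domains are studied in \cite{DGH}, in a model different from ours.

\subsection{Partial Concepts and Uniform Convergence}
For total VC classes, the log-free additive bound is due to Talagrand \cite{Tal}, and the sharp relative bound appears in \cite{LLS,GK}. These results use chaining together with packing bounds such as Haussler's \cite{Hau}. Three-valued classes were studied in \cite{BL,Long} and developed systematically in \cite{AHHM}. The last paper shows that a partial class of dimension $d$ on $n$ points can be extended to $n^{O(d\log n)}$ total concepts, and that $n^{(\log n)^{1-o(1)}}$ may be necessary when $d=1$. Bourneuf, Charbit and Thomass\'e \cite{BCT} develop $\varepsilon$-net theorems for partial classes. These correspond to zero empirical loss in Proposition~\ref{prop:dev}, and we do not claim that special case as new.

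Our proof borrows three ideas. The use of the one-inclusion graph \cite{HLW} on a random subsample goes back to \cite{Hau}. Measuring information about the split of a supersample is the idea of conditional mutual information \cite{SZ}. Chaining of information bounds appears in \cite{AB,AAV}.

\subsection{Optimal PAC Rates and Margin Bounds}
In ordinary classification, proper learners can require the factors $\log(1/\varepsilon)$ and $\log(1/L)$ \cite{BHMZ,HLZ}, while improper learners avoid them \cite{Han,HLZ,MQZ}. Our Lemma~\ref{lem:game} is a version of those lower bounds for proper learners. The new step is an embedding that makes it apply to every learner.

For real-valued classes, the classical margin bounds \cite{Bar,SBWA} contain the fat-shattering dimension multiplied by two logarithms of the sample size. Larsen and Schalburg \cite{LS} proved a tight margin bound for halfspaces. H{\o}gsgaard and Larsen \cite{HL} proved a nearly tight one for voting classifiers.

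\section{Preliminaries}

A \emph{domain} $D$ is a distribution on $\cX\times\{0,1\}$. A \emph{classifier} is a map $h:\cX\to[0,1]$, where $h(x)$ is the probability of predicting $1$. Its error is $\err_D(h)=\E_{(x,y)\sim D}|h(x)-y|$. We are given a family $\cG$ of domains and a class $\cH$ of $\{0,1\}$-valued classifiers. For an unknown distribution $P$ on $\cG$, let
\[
\Er_t(h)=\Prob_{D\sim P}\big(\err_D(h)>t\big).
\]
All logarithms are natural. We assume that the events below are measurable, as they are for countable classes of measurable functions.

The training domains $D_1,\dots,D_n$ are drawn independently from $P$. As in \cite{DHS}, the learner has estimates satisfying
\begin{equation}\label{eq:est}
|\widehat{\err}_{i}(h)-\err_{D_i}(h)|\le\eta\qquad\text{for all }i\in[n],\ h\in\cH .
\end{equation}
With probability $1-\delta$, such estimates are provided by $O((\mathrm{VC}(\cH)+\log(n/\delta))/\eta^2)$ examples per domain. We also allow $\eta=0$. For thresholds $s<\tau$, the goal is to make $\Er_\tau(\hat h)$ not much larger than
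\[
L^\star=\inf_{h\in\cH}\Er_{s-2\eta}(h).
\]

\begin{definition}[Partial concept class]
A partial concept on a set $\mathcal Z$ is a map $f:\mathcal Z\to\{0,1,\star\}$. A class $\cF$ of partial concepts shatters $S\subseteq\mathcal Z$ if every pattern in $\{0,1\}^S$ is the restriction of some $f\in\cF$. Its VC dimension is the largest size of a shattered set.
\end{definition}

\begin{definition}[Domain shattering dimension \cite{DHS}]\label{def:gdim}
For $h\in\cH$, set $f_h(D)=0$ if $\err_D(h)\le s$, $f_h(D)=1$ if $\err_D(h)>\tau$, and $f_h(D)=\star$ otherwise. Then $\Gdim_{s,\tau}(\cH,\cG)$ is the VC dimension of $\{f_h:h\in\cH\}$ on $\cG$.
\end{definition}

In \cite{DHS}, the inequality $\err_D(h)\le s$ and the inequality in \eqref{eq:est} are strict. Our proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower} apply under either convention.

For integers $n\ge d\ge1$, $\delta\in(0,1)$ and $p\in[0,1]$, define
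\[
\omega_n(p)=\sqrt{\frac{p\,(d\log(e/p)+\log(1/\delta))}{n}},\qquad
\rho_n=\frac{d\log(en/d)+\log(1/\delta)}{n},
\]
with $\omega_n(0)=0$, and let $r_n(p)=\omega_n(p)+\rho_n$. The function $\omega_n$ is nondecreasing, and $\omega_n(p)/\sqrt p$ is nonincreasing. Replacing $\delta$ by $\delta/2$ at most doubles $r_n$.

\section{Minimax Learning Across Domains}

We first describe the learning rule and the deviation inequality behind it. We then state the upper bound, the matching lower bound, and two consequences. All proofs are in the Appendix.

\subsection{The Minimum-Failure Algorithm}

Algorithm~\ref{alg} selects a hypothesis that appears to fail on the fewest training domains. If some hypothesis has error at most $s-2\eta$ on all domains, the min-max rule of \cite{DHS} is one implementation of it.

\begin{algorithm}[h]
\caption{Minimum-failure rule}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} class $\cH$, threshold $s$, accuracy $\eta$, estimates satisfying \eqref{eq:est}.
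\State For $h\in\cH$, let $F(h)=\#\{i\in[n]:\widehat{\err}_i(h)>s-\eta\}$.
\State \textbf{Output:} any $\hat h\in\arg\min_{h\in\cH}F(h)$.
\end{algorithmic}
\end{algorithm}

To analyze the rule, we must show that a hypothesis that meets the threshold $s$ on most training domains meets the threshold $\tau$ on almost as large a fraction of new domains. The next result does this for an arbitrary partial class.

\begin{proposition}[One-sided relative deviations]\label{prop:dev}
Let $\cF$ be a partial concept class of VC dimension at most $d$, and let $Z_1,\dots,Z_n$ be i.i.d.\ with law $P$. Write
\[
p_f=P(f=1),\qquad \hat q_f=\frac1n\#\{i:f(Z_i)\ne0\}.
\]
With probability at least $1-\delta$, every $f\in\cF$ satisfies $p_f\le\hat q_f+800\,\omega_n(p_f)$.
\end{proposition}

The value $\star$ counts as a loss on the sample and not in the population. This is why the proposition is consistent with the failure of ordinary uniform convergence for partial classes \cite{AHHM}.

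\subsection{Theoretical Properties}

\subsubsection{High-Probability Upper Bound}

\begin{theorem}[Excess failure probability]\label{thm:upper}
There is a universal constant $C$ with the following property. Let $n\ge d\ge\max\{1,\Gdim_{s,\tau}(\cH,\cG)\}$. For every $P$, with probability at least $1-\delta$, every possible output of Algorithm~\ref{alg} satisfies
\[
\Er_\tau(\hat h)\le L^\star+C\,r_n(L^\star).
\]
\end{theorem}

When $L^\star=0$, this replaces the term $d\log^2n$ of \cite{DHS} by $d\log(en/d)$. For every $L^\star$, the excess is $O(\sqrt{(d+\log(1/\delta))/n})$. The algorithm does not need to know $L^\star$, $d$, $\delta$ or $\tau$.

\subsubsection{Information-Theoretic Lower Bound}

In the next theorem, a learner may be randomized, may see the training domains exactly, and may output any classifier $\hat h:\cX\to[0,1]$.

\begin{theorem}[Lower bound for all learners]\label{thm:lower}
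There is a universal constant $c\in(0,1)$ with the following property. Let $0<s<\tau<1/2$ and $0\le\eta<\min\{s/4,\,1/2-\tau\}$. Let $d\ge1$, $\delta\le1/64$, $L\in[0,1]$ and $n\ge d+\log(1/\delta)$. Then there are finite $\cX,\cH,\cG$ with $\Gdim_{s,\tau}(\cH,\cG)\le d$ such that, for every learner, some $P$ with $L^\star\le L$ satisfies
\[
\Prob\big(\Er_\tau(\hat h)\ge L^\star+c\,r_n(L)\big)>\delta .
\]
\end{theorem}

Let $n^\star$ be the smallest $n$ such that every pair $(\cH,\cG)$ of dimension at most $d$ has a learner that, from $n$ domains, achieves $\Er_\tau(\hat h)\le L^\star+\varepsilon$ with probability at least $1-\delta$ whenever $L^\star\le L$. The two theorems determine this number.

\begin{corollary}[Domain sample complexity]\label{cor:sample}
Let $s,\tau,\eta,d,\delta,L$ be as in Theorem~\ref{thm:lower}, let $0<\varepsilon\le c^2/4$, and put $\bar L=\max\{L,\varepsilon\}$. Then, with universal implied constants,
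\[
n^\star=\Theta\Big(\frac{\bar L}{\varepsilon^2}\Big(d\log\frac e{\bar L}+\log\frac1\delta\Big)\Big).
\]
\end{corollary}

\subsubsection{Quantile Objectives and Margins}

For $\theta\in(0,1)$, let $Q_{1-\theta}(h)=\min\{t:\Er_t(h)\le\theta\}$ be the $(1-\theta)$-quantile of the error across domains. Let $\widehat Q_{1-\theta}(h)$ be the same quantile under the empirical distribution of $D_1,\dots,D_n$.

\begin{corollary}[Quantile risk minimization]\label{cor:quantile}
Let $\alpha>0$, and suppose $\Gdim_{t,t+\alpha}(\cH,\cG)\le d$ for all $t$. Let $\hat h$ minimize $\widehat Q_{1-\theta}$ over $\cH$. Put $\zeta=C'r_n(\theta)$ for a sufficiently large universal constant $C'$, and suppose $\zeta<\min\{\theta,1-\theta\}$. For each fixed $h\in\cH$, with probability at least $1-\delta$,
\[
Q_{1-\theta-\zeta}(\hat h)\le Q_{1-\theta+\zeta}(h)+\alpha .
\]
\end{corollary}

For a class $\mathcal U$ of real functions, $\fat_\gamma(\mathcal U)$ is the largest $m$ for which there are points $x_1,\dots,x_m$ and levels $t_1,\dots,t_m$ with the following property: for each $v\in\{\pm1\}^m$, some $u\in\mathcal U$ satisfies $v_i(u(x_i)-t_i)\ge\gamma$ for all $i$.

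\begin{corollary}[Margin bound]\label{cor:margin}
Let $\gamma>0$ and $\fat_{\gamma/2}(\mathcal U)\le d$. For i.i.d.\ examples $(X_i,Y_i)\in\cX\times\{\pm1\}$, let $\widehat L_\gamma(u)=\frac1n\#\{i:Y_iu(X_i)<\gamma\}$. With probability at least $1-\delta$, every $u\in\mathcal U$ satisfies
\[
\Prob(Yu(X)\le0)\le\widehat L_\gamma(u)+C'r_n\big(\widehat L_\gamma(u)\big).
\]
\end{corollary}

The excess here is always $O(\sqrt{(d+\log(1/\delta))/n})$. For unit-norm linear functions on the unit ball, $\fat_{\gamma/2}\le4/\gamma^2$, and we recover the bound of \cite{LS}.

\section{Discussion}

We comment on the proof technique, the relation to earlier bounds, and the limits of the results.

\subsection{The New Step in the Analysis}
Sauer's lemma holds for the fully defined patterns of a partial class. The difficulty is that the set on which a concept is defined depends on the data, and describing it could take many bits. Suppose, however, that the concept agrees with a random labeling more often than chance. Then its agreement set is large, and a random subset of a large set is cheap to describe. Inequality \eqref{eq:ratio} makes this precise. After the cancellation there, the main remaining cost is the ordinary Sauer bound.

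\subsection{Comparison with Prior Work}
In the realizable case, the true worst-case rate lies strictly between the two bounds of \cite{DHS}. One of their two logarithms is unnecessary and the other cannot be avoided. Thus domain generalization at dimension $d$ is harder than PAC learning at VC dimension $d$, where the optimal rate has no logarithm in the terms involving $d$ \cite{Han,MQZ}. The two rates agree when $L$ is bounded away from zero.

\subsection{Scope and Future Research}
Theorem~\ref{thm:lower} is a worst-case statement over pairs $(\cH,\cG)$ of a given dimension. Particular pairs can be easier. If all domains are point masses, for instance, the problem is ordinary PAC learning. It remains open to characterize the pairs that need the logarithms. The condition $\tau<1/2$ is necessary for the theorem as stated, since a fair coin has error $1/2$ on every domain. We have not optimized the constants, the number of examples per domain, or the cost of the minimization in Algorithm~\ref{alg}.

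\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:upper}}
By Bernstein's inequality, the average $\hat\mu$ of $n$ independent Bernoulli$(\mu)$ variables satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
\hat\mu\le\mu+\sqrt{\frac{2\mu\log(1/\delta)}n}+\frac{\log(1/\delta)}n\le\mu+2\omega_n(\mu)+\rho_n .
\end{equation}
Fix $h^\star\in\cH$ with $\mu:=\Er_{s-2\eta}(h^\star)\le L^\star+\rho_n$. Let $\hat\mu$ be the fraction of training domains on which $h^\star$ has error above $s-2\eta$. By \eqref{eq:est} and the choice of $\hat h$,
\[
\#\{i:\err_{D_i}(\hat h)>s\}\le F(\hat h)\le F(h^\star)\le n\hat\mu .
\]
The left side is $n\hat q_f$ for the partial concept $f=f_{\hat h}$ of Definition~\ref{def:gdim}, and $p:=\Er_\tau(\hat h)$ equals $p_f$. By Proposition~\ref{prop:dev} and \eqref{eq:bern}, with probability at least $1-2\delta$,
\[
p\le\mu+2\omega_n(\mu)+\rho_n+800\,\omega_n(p).
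\]
If $p\le\mu$, then $p\le L^\star+\rho_n$. Otherwise $\omega_n(\mu)\le\omega_n(p)$, so $p\le L^\star+802(\omega_n(p)+\rho_n)$, and Lemma~\ref{lem:solve} applies. Replacing $\delta$ by $\delta/2$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
We reduce from the following \emph{selection game}. The items are the pairs $(b,i)\in[k]\times[N]$ together with a null item. A selection $\bj\in[N]^k$ is identified with the set $\{(b,j_b):b\in[k]\}$, which has one item in each block $b$. A player sees $n$ independent items from an unknown distribution $p$ and outputs a selection $\hat\bj$. Its \emph{excess} is $p(\hat\bj)-\min_\bj p(\bj)$. Take $k\le d$, $N\ge2$, the prior on $p$ and the constant $c_0$ from Lemma~\ref{lem:game}.

\emph{The domains.} Put $s_0=s-2\eta$ and $w=\min\{s/2,\,1-2\tau\}$. Since $2\eta<w$, we have $w<s_0$ and $s_0+w>s$. Let $M$ and $R$ be large integers. The space $\cX$ consists of a point $o$, points $u_{b,i}$ for $b\in[k]$ and $1\le i<N$, and points $(z,x)\in[M]\times\mathbb F_2^R$.

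Write $[x,y]$ for a unit mass at the labeled point $(x,y)$, and let $\nu=[o,0]+[o,1]$. Every classifier has error mass exactly $1$ under $\nu$. For an item $\iota=(b,i)$, define
\[
C_\iota=[u_{b,i-1},0]+[u_{b,i},1],
\]
where $[u_{b,0},0]$ and $[u_{b,N},1]$ both stand for $\nu$. For the null item let $C_\iota=\nu$. Each $C_\iota$ has total mass at most $3$.

For a classifier $h$, adopt the conventions $h(u_{b,0})=1$ and $h(u_{b,N})=0$. Define its \emph{drop} at $\iota=(b,i)$ by $\partial_\iota h=h(u_{b,i-1})-h(u_{b,i})$, and let the drop at the null item be $0$. The error mass of $h$ under $C_\iota$ is then $1+\partial_\iota h$.

For $z\in[M]$ and $\chi\in\mathbb F_2^R$, let $V_{z,\chi}$ be the law of $((z,x),\langle\chi,x\rangle)$ for uniform $x\in\mathbb F_2^R$. The measure
\[
wC_\iota+(s_0-w)\nu+2(\tau-s_0)V_{z,\chi}
\]
has mass at most $2\tau+w\le1$. Put the remaining mass on $(o,0)$ to obtain a domain $D_{\iota,z,\chi}$, and let $\cG$ be the set of these domains. Every classifier satisfies
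\begin{equation}\label{eq:errany}
\err_{D_{\iota,z,\chi}}(h)\ge s_0+w\,\partial_\iota h+2(\tau-s_0)\err_{V_{z,\chi}}(h),
\end{equation}
with equality if $h(o)=0$.

\emph{The hypotheses.} For a selection $\bj$ and a map $\beta:[M]\to\mathbb F_2^R$, define $h=h_{\bj,\beta}$ by
\[
h(o)=0,\qquad h(u_{b,i})=\one\{i<j_b\},\qquad h(z,x)=\langle\beta(z),x\rangle .
\]
Let $\cH$ be the set of these hypotheses. Distinct parity functions disagree on half of their inputs, so
\begin{equation}\label{eq:errhyp}
\err_{D_{\iota,z,\chi}}(h_{\bj,\beta})=s_0+w\one\{\iota\in\bj\}+(\tau-s_0)\one\{\beta(z)\ne\chi\}.
\end{equation}
An error above $\tau$ forces $\iota\in\bj$, and an error of at most $s$ forces $\iota\notin\bj$. Hence a shattered set contains no domain with the null item. Suppose it contains two domains with items in the same block. The pattern $(1,1)$ forces the two items to be equal, and then the pattern $(1,0)$ is impossible. Therefore $\Gdim_{s,\tau}(\cH,\cG)\le k\le d$.

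\emph{The reduction.} Let $P_{p,\beta}$ be the law of $D_{\iota,z,\beta(z)}$ for independent $\iota\sim p$ and uniform $z\in[M]$. By \eqref{eq:errhyp}, it has $L^\star=\min_\bj p(\bj)\le L$. Draw $p$ from the prior, and draw $\beta$ uniformly and independently.

Let $\hat h$ be the output of the learner. Its drops within each block sum to $1$, so there is a selection $\hat\bj$ with $\partial_\iota\hat h\ge1/N$ for all $\iota\in\hat\bj$. A player of the selection game can produce $\hat\bj$ by drawing $\beta$ and the values of $z$ itself and running the learner. By Lemma~\ref{lem:game},
\begin{equation}\label{eq:gameused}
\Prob\big(p(\hat\bj)\ge L^\star+c_0r_n(L)\big)\ge2\delta .
\end{equation}

Call $z$ \emph{guessed} if $\err_{V_{z,\beta(z)}}(\hat h)\le\frac12-\frac wN$, and let $\Gamma$ be the fraction of guessed $z\in[M]$. Parseval's identity gives $\sum_\chi(1-2\err_{V_{z,\chi}}(\hat h))^2\le1$. So, for each $z$, at most $N^2/(4w^2)$ values of $\beta(z)$ would make $z$ guessed. If $z$ does not occur in the training domains, then $\beta(z)$ is uniform conditionally on those domains and on $\hat h$. Therefore
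\[
\E\Gamma\le\frac nM+\frac{N^2}{4w^22^R}.
\]
Choose $M$ and $R$ so that the right side is smaller than $\delta c_0r_n(L)/2$. This choice does not depend on the learner. By Markov's inequality, $\Prob(\Gamma>c_0r_n(L)/2)<\delta$.

If $\iota\in\hat\bj$ and $z$ is not guessed, then \eqref{eq:errany} and $0<2(\tau-s_0)\le1$ give
\[
\err_{D_{\iota,z,\beta(z)}}(\hat h)>s_0+\frac wN+2(\tau-s_0)\Big(\frac12-\frac wN\Big)\ge\tau .
\]
Thus $\Er_\tau(\hat h)\ge p(\hat\bj)-\Gamma$. Together with \eqref{eq:gameused}, this shows that $\Er_\tau(\hat h)\ge L^\star+c_0r_n(L)/2$ with probability greater than $\delta$. The same holds for some fixed pair $(p,\beta)$, which proves the theorem with $c=c_0/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:dev}}
Fix an integer $l\ge0$, and put $v=2^{-l}$ and $\Lambda=d\log(e/v)+\log(1/\delta)\ge1$. Let $E_l$ be the event that some $f\in\cF$ satisfies
\[
p_f\le v\qquad\text{and}\qquad n(p_f-\hat q_f)\ge560\sqrt{nv\Lambda}.
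\]
We claim that $\Prob(E_l)\le\delta v/2$. Suppose not.

Let $Z'$ be an independent copy of $Z=(Z_1,\dots,Z_n)$, and let $\sigma$ be uniform on $\{0,1\}^n$ and independent of both. Set $W_i=Z'_i$ if $\sigma_i=1$, and $W_i=Z_i$ otherwise. Given $\sigma$, the vector $W$ has law $P^n$, so $W$ and $\sigma$ are independent. For $f\in\cF$ define
\[
a(f)=\#\{i:\sigma_i=1,\ f(W_i)=1\},\qquad b(f)=\#\{i:\sigma_i=0,\ f(W_i)\ne0\}.
\]

Condition on a value of $Z$ in $E_l$, and fix a witness $f$. The variables
\[
X_i=\sigma_i\one\{f(Z'_i)=1\}-(1-\sigma_i)\one\{f(Z_i)\ne0\}
\]
are conditionally independent, with $a-b=\sum_iX_i$ and $a+b=\sum_iX_i^2$. Since $\hat q_f\le p_f\le v$, the conditional moments satisfy
\[
\E(a-b)=\tfrac n2(p_f-\hat q_f)\ge280\sqrt{nv\Lambda},\qquad
\operatorname{Var}(a-b)\le\E(a+b)=\tfrac n2(p_f+\hat q_f)\le nv .
\]
By the inequalities of Markov and Chebyshev, with conditional probability at least $1/2$,
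\begin{equation}\label{eq:ab}
a(f)+b(f)\le K:=\min\{n,4nv\},\qquad a(f)-b(f)\ge278\sqrt{nv\Lambda}.
\end{equation}

The event that some $f$ satisfies \eqref{eq:ab} depends only on $(W,\sigma)$, and it has probability greater than $\delta v/4$. Hence, for some fixed value of $W$, its probability over $\sigma$ is greater than $\delta v/4$. Apply Lemma~\ref{lem:main} to the class $\{(f(W_1),\dots,f(W_n)):f\in\cF\}$, which has VC dimension at most $d$. Here
\[
\kappa\le\log\frac4{\delta v}\le2\Lambda,\qquad d\log\frac{en}K\le\Lambda .
\]
The lemma gives $278\sqrt{nv\Lambda}\le80\sqrt{12\,nv\Lambda}$, which is false because $80\sqrt{12}<278$. This proves the claim.

Summing over $l$, with probability at least $1-\delta$ no $E_l$ occurs. On that event, given $f$ with $p_f>0$, choose $l$ with $p_f\le2^{-l}<2p_f$. Then $p_f-\hat q_f\le560\sqrt2\,\omega_n(p_f)\le800\,\omega_n(p_f)$. The case $p_f=0$ is trivial. \qed

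\subsection*{Proof of Corollary~\ref{cor:sample}}
Let $m(p)=p\,(d\log(e/p)+\log(1/\delta))/\varepsilon^2$, which is nondecreasing in $p$. We must show that $n^\star=\Theta(m(\bar L))$.

For the upper bound, note that $\omega_n(L)\le\varepsilon\sqrt{m(\bar L)/n}$. Next write $n=Tm(\varepsilon)$ with $T\ge1$. Then
\[
d\log\frac{en}d=d\log\frac e\varepsilon+d\log T+d\log\frac{\varepsilon m(\varepsilon)}d .
\]
Using $d\le\varepsilon m(\varepsilon)$ and $\log y\le y$, we get $\rho_n\le\varepsilon(2+\log T)/T$. So $Cr_n(L)\le\varepsilon$ once $n$ is a large constant multiple of $m(\bar L)$, and Theorem~\ref{thm:upper} applies.

For the lower bound, suppose that $n$ domains suffice. Then so does any larger number. At $n'=\lceil d+\log(1/\delta)\rceil$ we have $c\rho_{n'}\ge c/2>\varepsilon$, so Theorem~\ref{thm:lower} forces $n>n'$. The theorem therefore applies to $n$ and gives $r_n(L)\le\varepsilon/c$. The bound on $\omega_n(L)$ yields $n\ge c^2m(L)$. The bound on $\rho_n$ yields $n/d\ge c/\varepsilon\ge\varepsilon^{-1/2}$. Hence $\log(en/d)\ge\frac12\log(e/\varepsilon)$, and using the bound on $\rho_n$ again gives $n\ge c\,m(\varepsilon)/2$. \qed

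\subsection*{Proof of Corollary~\ref{cor:quantile}}
Let $t=Q_{1-\theta+\zeta}(h)$, so that $\Er_t(h)\le\theta-\zeta$. By \eqref{eq:bern}, with probability at least $1-\delta$, the fraction of training domains on which $h$ has error above $t$ is at most $\theta-\zeta+2r_n(\theta)\le\theta$. Then $\widehat Q_{1-\theta}(\hat h)\le\widehat Q_{1-\theta}(h)\le t$, so the corresponding fraction for $\hat h$ is also at most $\theta$. The threshold $t$ is deterministic, so Proposition~\ref{prop:dev} applies to the partial class with thresholds $t$ and $t+\alpha$. With Lemma~\ref{lem:solve}, it gives $\Er_{t+\alpha}(\hat h)\le\theta+\zeta$, which is the claim. The total failure probability is $2\delta$, and we replace $\delta$ by $\delta/2$. \qed

\subsection*{Proof of Corollary~\ref{cor:margin}}
Let $f_u(x,y)$ equal $1$ if $yu(x)\le0$, $0$ if $yu(x)\ge\gamma$, and $\star$ otherwise. If the pairs $(x_i,y_i)$ are shattered by these partial concepts, then the points $x_i$ with levels $t_i=y_i\gamma/2$ satisfy the definition of $\fat_{\gamma/2}$. So the partial class has VC dimension at most $d$. Apply Proposition~\ref{prop:dev} and Lemma~\ref{lem:solve}. \qed

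\subsection*{Technical Lemmas}

For $\cF\subseteq\{0,1,\star\}^n$ and $J\subseteq[n]$, let $\cF_J=\{f_J:f\in\cF\}\cap\{0,1\}^J$ be the set of fully defined patterns on $J$.

\begin{lemma}[Counting and leave-one-out prediction]\label{lem:oig}
Let $\cF\subseteq\{0,1,\star\}^n$ have VC dimension at most $d$, where $d\ge1$. Then $|\cF_J|\le(e(1+|J|/d))^d$ for every $J$. Moreover, there is a rule $\pi(i;I,y)\in\{0,1\}$, defined for $I\subseteq[n]$, $i\notin I$ and $y\in\{0,1\}^I$, such that
\[
\#\big\{i\in J:\pi(i;J\setminus\{i\},y_{J\setminus\{i\}})\ne y_i\big\}\le d\qquad\text{for all }J\text{ and all }y\in\cF_J .
\]
\end{lemma}

\begin{proof}
The set $\cF_J$ is a total class of VC dimension at most $d$. Sauer's lemma gives $|\cF_J|\le\sum_{i\le d}\binom{|J|+d}i\le(e(|J|+d)/d)^d$. By the one-inclusion theorem \cite{HLW,Hau}, the graph on $\cF_J$ that joins patterns at Hamming distance one has an orientation with all out-degrees at most $d$. Fix such an orientation for every $J$.

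Given $(i,I,y)$, consider the extensions of $y$ in $\cF_{I\cup\{i\}}$. If there is none, predict $0$. If there is one, predict its $i$th bit. If there are two, predict the $i$th bit of the head of the edge between them. Each mistake on a pattern $y\in\cF_J$ corresponds to a different edge leaving $y$.
\end{proof}

\begin{lemma}[Fitting random labels]\label{lem:main}
Let $\cF\subseteq\{0,1,\star\}^n$ have VC dimension at most $d$, where $d\ge1$. For $\sigma\in\{0,1\}^n$ and $f\in\cF$, put
\[
a=\#\{i:\sigma_i=1,\ f_i=1\},\qquad b=\#\{i:\sigma_i=0,\ f_i\ne0\}.
\]
Let $0<K\le n$ and $x>0$. Let $\mathcal B$ be the set of $\sigma$ for which some $f\in\cF$ has $a+b\le K$ and $a-b\ge x$. If $2^{-n}|\mathcal B|=e^{-\kappa}>0$, then
\[
x\le80\sqrt{BK},\qquad\text{where }B=d\log(en/K)+\kappa .
\]
\end{lemma}

\begin{proof}
Since $x\le K$, we may assume $K\ge4B$. Note that $B\ge d$. Fix a witness $f$ for each element of $\mathcal B$, and let $\sigma$ be uniform on $\mathcal B$. Define
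\[
A=\{i:f_i=\sigma_i\},\qquad
\phi_i=\begin{cases}\sigma_i,&i\in A,\\ 1-\sigma_i,&i\notin A,\end{cases}\qquad
\bar\sigma_i=2\sigma_i-1 .
\]
Write $n_0(y)$ and $n_1(y)$ for the numbers of zeros and ones in a binary vector $y$. The coordinates with $\phi_i=1$ are exactly those counted by $a$ or $b$. Hence
\begin{equation}\label{eq:basic}
\|\phi\|_1=a+b\le K,\qquad\langle\bar\sigma,\phi\rangle=a-b\ge x,\qquad|A|=n_0(\sigma)+a-b\ge n_0(\sigma).
\end{equation}

Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $\sigma$. For $0<t\le1/2$, use the rule of Lemma~\ref{lem:oig} to define
\[
J_t=\{i\in A:U_i\le t\},\qquad g^t_i=\pi\big(i;J_t\setminus\{i\},\sigma_{J_t\setminus\{i\}}\big)\quad(i\in[n]).
\]
The vector $g^t$ is a function of $(J_t,\sigma_{J_t})$, and its $i$th coordinate does not depend on $U_i$.

\emph{Step 1: distance from $g^t$ to $\phi$.} Let $M_t=\#\{i\in A:g^t_i\ne\sigma_i\}$. Since $J_t\subseteq A$, we have $\sigma_{J_t}\in\cF_{J_t}$. Integrating over each $U_i$ and applying Lemma~\ref{lem:oig},
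\[
t\,\E M_t=\E\,\#\{i\in J_t:g^t_i\ne\sigma_i\}\le d .
\]
If $g^t_i\ne\phi_i$, then $\bar\sigma_i(g^t_i-\phi_i)$ equals $-1$ for $i\in A$ and $+1$ for $i\notin A$. So $\langle\bar\sigma,g^t-\phi\rangle=\|g^t-\phi\|_1-2M_t$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:dist}
\E\|g^t-\phi\|_1\le\E\langle\bar\sigma,g^t\rangle-x+\frac{2d}t .
\end{equation}

\emph{Step 2: a change of measure.} Fix $t$, and let $\mathsf Q$ be the law of $(\sigma,J,J')=(\sigma,J_t,J_{t/2})$. Given $(\sigma,J)$, the set $J'$ is a uniformly random subset of $J$. So, on the support of $\mathsf Q$,
\[
\mathsf Q(\sigma,J,J')=e^\kappa\,2^{-n}\,t^{|J|}(1-t)^{|A|-|J|}\,2^{-|J|}.
\]
Define a reference law $\mathsf R$ as follows. Independently for each $i$:
\begin{itemize}
\item with probability $t/2$, put $i$ in $J$;
\item with probability $(1-t)/2$, leave $i$ out of $J$ and set $\sigma_i=0$;
\item with probability $1/2$, leave $i$ out of $J$ and set $\sigma_i=1$.
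\end{itemize}
Then draw $\sigma_J$ uniformly from $\cF_J$, or set it to zero if $\cF_J$ is empty. Finally draw a uniformly random $J'\subseteq J$. On the support of $\mathsf Q$ we have $\sigma_J\in\cF_J$, and so
\[
\mathsf R(\sigma,J,J')=2^{-n}\,t^{|J|}(1-t)^{n_0(\sigma_{J^c})}\,|\cF_J|^{-1}\,2^{-|J|}.
\]
By the last part of \eqref{eq:basic}, $|A|-|J|-n_0(\sigma_{J^c})\ge n_0(\sigma_J)-|J|=-n_1(\sigma_J)$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\mathsf Q(\sigma,J,J')}{\mathsf R(\sigma,J,J')}\le e^\kappa\,|\cF_J|\,(1-t)^{-n_1(\sigma_J)} .
\end{equation}
Under $\mathsf Q$, we have $\E|J|\le tn$ and $\E\,n_1(\sigma_J)=t\,\E a\le tK$. Also $-\log(1-t)\le2t$. Taking logarithms and using Lemma~\ref{lem:oig} and Jensen's inequality,
\begin{equation}\label{eq:kl}
\KL(\mathsf Q\|\mathsf R)\le I_t:=\kappa+d\log\big(e(1+tn/d)\big)+2t^2K .
\end{equation}

\emph{Step 3: one link of the chain.} Let $\psi$ be either $g^t$ or $g^t-g^{t/2}$. It takes values in $\{-1,0,1\}^n$ and is a function of $(J,\sigma_J,J')$. The same function defines $\psi$ under $\mathsf R$. Put
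\[
\xi_i=(1-t)\sigma_i-(1-\sigma_i),\qquad S=\sum_{i\notin J}\xi_i\psi_i .
\]
Under $\mathsf R$, given $(J,\sigma_J,J')$, the bits $\sigma_i$ with $i\notin J$ are independent and equal $1$ with probability $1/(2-t)$. The corresponding $\xi_i$ therefore have mean zero and lie in $[-1,1]$. Hoeffding's lemma gives
\[
\E_{\mathsf R}\exp\big(\lambda S-\lambda^2\|\psi\|_1/2\big)\le1\qquad\text{for all }\lambda>0.
\]
Apply the inequality $\E_{\mathsf Q}Y\le\KL(\mathsf Q\|\mathsf R)+\log\E_{\mathsf R}e^Y$ to the exponent and optimize over $\lambda$. With expectations again under the original law, we obtain
\[
\E S\le\sqrt{2I_t\,\E\|\psi\|_1}.
\]

Since $\psi_i$ does not depend on $U_i$, we also have $\E S=\E\sum_iw_i\psi_i$, where $w_i=(1-t\one\{i\in A\})\xi_i$. The four possible cases are as follows.
\[
\begin{array}{c|c|c|c}
\sigma_i&i\in A&\phi_i&w_i\\\hline
0&\text{yes}&0&-(1-t)\\
1&\text{no}&0&1-t\\
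0&\text{no}&1&-1\\
1&\text{yes}&1&(1-t)^2
\end{array}
\]
In each case $|w_i-(1-t)\bar\sigma_i|\le t\phi_i$. Hence $(1-t)\E\langle\bar\sigma,\psi\rangle\le\E S+tK$. As $t\le1/2$,
\begin{equation}\label{eq:link}
\E\langle\bar\sigma,\psi\rangle\le3\sqrt{I_t\,\E\|\psi\|_1}+2tK .
\end{equation}

\emph{Step 4: summing the links.} Let $m$ be the largest integer with $2^m\le\sqrt{K/B}$, and put $t_j=2^jd/K$ for $0\le j\le m$. Then $t_j\le d/\sqrt{BK}\le\sqrt{d/K}\le1/2$. Since $1+t_jn/d\le2^{j+1}n/K$ and $t_j^2K\le d$, the definition in \eqref{eq:kl} gives
\[
I_{t_j}\le B+(j+1)d+2d\le(j+4)B .
\]
Let $G_j=\E\langle\bar\sigma,g^{t_j}\rangle$ and $\Delta_j=\E\|g^{t_j}-\phi\|_1$. Set $G_{-1}=0$ and $\Delta_{-1}=\E\|\phi\|_1\le K$. Apply \eqref{eq:link} with $\psi=g^{t_0}$ for $j=0$, and with $\psi=g^{t_j}-g^{t_{j-1}}$ for $j\ge1$. Together with the triangle inequality and \eqref{eq:dist}, this gives, for $0\le j\le m$,
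\begin{align}
G_j-G_{j-1}&\le3\sqrt{(j+4)B(\Delta_j+\Delta_{j-1})}+2^{j+1}d,\label{eq:rec1}\\
0\le\Delta_j&\le G_j-x+2^{1-j}K.\label{eq:rec2}
\end{align}

Let $k$ be the first index in $\{0,\dots,m\}$ with $G_k\ge x$, or $k=m$ if there is none. Put $y=\max\{G_k-x,0\}$. By \eqref{eq:rec2} and $\Delta_{-1}\le K$,
\[
\Delta_j+\Delta_{j-1}\le6\cdot2^{-j}K+y\,\one\{j=k\}\qquad(0\le j\le k).
\]
Summing \eqref{eq:rec1} over these $j$,
\[
G_k\le3\sqrt{6BK}\sum_{j\ge0}\sqrt{j+4}\;2^{-j/2}+3\sqrt{(k+4)By}+2^{m+2}d .
\]
The series is at most $\sum_j(2+j/4)2^{-j/2}<9$. The last term is at most $4\sqrt{BK}$. The middle term is at most $y+\frac94(k+4)B$, and $(k+4)B\le(2^m+3)B\le\frac52\sqrt{BK}$. Therefore
\[
G_k-y\le\Big(27\sqrt6+4+\frac{45}8\Big)\sqrt{BK}\le76\sqrt{BK}.
\]
If $G_k\ge x$, the left side equals $x$. Otherwise $k=m$ and $y=0$, and \eqref{eq:rec2} gives $x\le G_m+2^{1-m}K\le80\sqrt{BK}$.
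\end{proof}

\begin{lemma}[Solving the relative bound]\label{lem:solve}
Let $p,q\in[0,1]$ and $a\ge1$. If $p\le q+a(\omega_n(p)+\rho_n)$, then $p\le q+16a^2r_n(q)$.
\end{lemma}

\begin{proof}
If $p\le2q$, then $\omega_n(p)\le\sqrt2\,\omega_n(q)$ and the claim follows. It is also immediate if $p\le\rho_n$. Otherwise $p>\rho_n\ge d/n$, so both $\omega_n(p)$ and $\rho_n$ are at most $\sqrt{p\rho_n}$. Then $p/2\le p-q\le2a\sqrt{p\rho_n}$, which gives $p\le16a^2\rho_n$.
\end{proof}

\begin{lemma}[The selection game]\label{lem:game}
There is a universal $c_0\in(0,1)$ with the following property. Let $d\ge1$, $\delta\le1/64$, $L\in[0,1]$ and $n\ge d+\log(1/\delta)$. There are $k\le d$, $N\ge2$ and a finitely supported prior on distributions $p$ with $\min_\bj p(\bj)\le L$ under which every randomized player has excess at least $c_0r_n(L)$ with probability at least $2\delta$.
\end{lemma}

\begin{proof}
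The quantity $r_n(L)$ is at most four times the largest of
\[
\frac{\log(1/\delta)}n,\qquad\sqrt{\frac{L\log(1/\delta)}n},\qquad\frac{d\log(en/d)}n,\qquad\sqrt{\frac{Ld\log(e/L)}n}.
\]
It therefore suffices to obtain each of these terms up to a constant.

\emph{The first two terms.} Take $k=1$ and $N=2$. Put $\ell=\log(1/\delta)/(8n)\le1/8$, $v=L/8+\ell\le1/4$ and $g=\sqrt{v\ell}\in[\ell,v]$. Give the two items masses $v-g$ and $v$, in uniformly random order, and put the remaining mass on the null item. The best selection has mass $v-g\le L$.

The two possible distributions have Hellinger affinity $1-(\sqrt v-\sqrt{v-g})^2\ge1-g^2/v=1-\ell$. By Le Cam's inequality, the average error of any test is at least one quarter of the squared affinity of the two sample laws. So the player selects the heavier item with probability at least
\[
\tfrac14(1-\ell)^{2n}\ge\tfrac14e^{-4n\ell}=\tfrac14\sqrt\delta\ge2\delta .
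\]
The excess is then $g\ge\max\{\ell,\sqrt{L\ell/8}\}$.

\emph{The last two terms.} Take $k=d$ and any $N\ge2$, and put $\lambda=\min\{1,\sqrt{dN\log N/(8n)}\}$. Draw $\mathbf J$ uniformly from $[N]^d$. Let $p_{\mathbf J}$ give mass $(1-\lambda)/(dN)$ to each item of $\mathbf J$, mass $1/(dN)$ to each other non-null item, and mass $\lambda/N$ to the null item. The best selection has mass $(1-\lambda)/N$. The excess is $\lambda/N$ times the fraction of blocks with $\hat j_b\ne J_b$.

Let $\bar p=\E p_{\mathbf J}$. A direct calculation gives
\[
\KL(p_{\mathbf J}\|\bar p)\le\chi^2(p_{\mathbf J}\|\bar p)=\frac{\lambda^2}N\cdot\frac{1-1/N}{1-\lambda/N}\le\frac{\lambda^2}N .
\]
So the mutual information satisfies $I(\mathbf J;\hat\bj)\le n\lambda^2/N\le\frac d8\log N$. Let $\theta=\frac1d\sum_b\Prob(\hat j_b=J_b)$, and write $\kl$ for the binary relative entropy. Independence of the $J_b$, data processing and convexity give
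\[
I(\mathbf J;\hat\bj)\ge\sum_bI(J_b;\hat j_b)\ge d\,\kl(\theta\|1/N).
\]
We have $\kl(\frac34\|\frac1N)\ge\frac16\log N$. Indeed, the left side exceeds $0.13$ for $N=2$, and it is at least $\frac34\log N-0.57$ for $N\ge3$. It follows that $\theta<3/4$. The fraction of wrong blocks thus has mean above $1/4$, so it exceeds $1/8$ with probability at least $1/7\ge2\delta$. With that probability, the excess is at least $\lambda/(8N)$.

It remains to choose $N$. Let $N_1$ be the smallest integer with $dN_1\log N_1\ge8n$. Since $n\ge d$, we have $N_1\ge5$, and minimality gives $dN_1\log N_1\le16n$. Also $N_1^2\ge8n/d$. For $N=N_1$ we have $\lambda=1$, the best selection has mass $0$, and
\[
\frac\lambda N=\frac1{N_1}\ge\frac{d\log N_1}{16n}\ge\frac{d\log(en/d)}{32n}.
\]
This gives the third term.

For the fourth, suppose $L>0$ and let $N_2=\lceil1/L\rceil+1$. Then $1/L\le N_2\le3/L$ and $\log N_2\ge\frac12\log(e/L)$, so
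\[
T:=\sqrt{\frac{d\log N_2}{8nN_2}}\ge\sqrt{\frac{Ld\log(e/L)}{48n}} .
\]
If $N_2<N_1$, take $N=N_2$. Then $\lambda/N=T$, and the best selection has mass at most $L$. If $N_2\ge N_1$, take $N=N_1$. Since $(\log N)/N$ is decreasing for $N\ge3$,
\[
T\le\sqrt{\frac{d\log N_1}{8nN_1}}\le\frac{\sqrt2}{N_1}=\sqrt2\,\frac\lambda N .
\]
In both cases the excess is at least $T/(8\sqrt2)$ with probability at least $2\delta$.
\end{proof}

\end{document}
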